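\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rad}{R_T^{\mathrm{ad}}}
\newcommand{\Robl}{R_T^{\mathrm{obl}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{\tfrac12}
\DeclareMathOperator{\sgn}{sgn}

\title{Utility-based Dueling Bandits beyond Binary Gains:\\ the Exact Price of Ordinal Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With binary gains, the $K$-armed utility-based dueling bandit problem is an \emph{easy} partial monitoring game. One more gain level makes it \emph{hopeless}, and the hierarchy then says only that the regret is linear. We ask what a duel is still worth. For gains in $[0,1]$, the minimax regret is $\frac{K-1}{2K}T+(\gamma_K+o(1))\ln T$, where $\gamma_K=\frac{K^2-1}{24K}$ against oblivious opponents and $\gamma_K=\frac{(K-1)^2}{16}$ against adaptive ones. In the adaptive case we also determine the second term up to universal constants for all $K$ and $T$. It grows like $\sqrt{KT}$ between $T=K$ and $T=K^3$, and logarithmically afterwards. For any number of equally spaced gain levels, we find the exact regret per round as $K\to\infty$. With three levels it is $1/8$ for every $K$, and it is attained by awarding three points for a win, one for a tie and none for a loss.
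\end{abstract}

\section{Introduction}
Partial monitoring (PM) sorts finite games with incomplete feedback into four classes, called trivial, easy, hard and hopeless, according to the growth of their minimax regret \citep{BFPRS}. \citet{GU} cast the utility-based dueling bandit problem in this framework and proved that it is easy when the gains are binary. Their proof rests on the identity $m_i-m_j=\sgn(m_i-m_j)$, which holds for $m_i,m_j\in\{0,1\}$.

The identity fails as soon as a user can like one item slightly more than another. The game is then hopeless, but this label does not tell a good learner from one who ignores the feedback. In this article we ask how much regret is unavoidable, and how a learner should use wins, ties and losses to pay no more. We obtain three answers.
\begin{itemize}
\item For gains in $[0,1]$, duels remove exactly half of the regret $\frac{K-1}{K}T$ of blind guessing, to first order. The next term is logarithmic in $T$, and we find its coefficient (Theorem~\ref{thm:sharp}). Against an oblivious opponent, one duel per round gives the same two terms as seeing the whole ranking of the arms. Against an adaptive opponent, the coefficient is strictly larger for every $K\ge3$.
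\item Against an adaptive opponent, the logarithmic regime starts at $T\approx K^3$ (Theorem~\ref{thm:uniform}).
\item For finitely many gain levels, self-play with a suitable number of points for a tie attains the best rate that holds for all $K$ (Theorem~\ref{thm:levels}). The tie symbol, which the binary proof does not need, becomes essential.
\end{itemize}
Linear regret under ranking feedback is a known phenomenon \citep{Liu}. With two arms and real-valued gains, our game reduces to one whose logarithmic error term was found by \citet{Zamir}. Section~\ref{sec:earlier} discusses these and other earlier results.

\subsection{Dueling bandits}
There are $K\ge2$ arms and a set $\boldsymbol V\subseteq[0,1]$ of possible gains. In round $t$, the opponent chooses an outcome $m_t\in\boldsymbol V^K$ while the learner chooses a duel $(I_t,J_t)$, possibly with $I_t=J_t$. The learner earns $(m_{t,I_t}+m_{t,J_t})/2$ and observes only $\sigma_t=\sgn(m_{t,I_t}-m_{t,J_t})\in\{-1,0,1\}$. We consider $\boldsymbol V=[0,1]$ and the $L$-level sets $\boldsymbol V_L=\{0,\frac1{L-1},\dots,1\}$. The binary problem is $L=2$.

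\subsection{Opponents and regret}
Some best single action has the form $(i,i)$, so we measure the regret by
\[
R_T=\max_i\ \E\sum_{t=1}^T\Big(m_{t,i}-\frac{m_{t,I_t}+m_{t,J_t}}2\Big).
\]
Both players know $T$ and may randomize. An \emph{oblivious} opponent draws the whole outcome sequence before play. An \emph{adaptive} opponent may also use the past duels. We write $\Robl(\boldsymbol V)\le\Rad(\boldsymbol V)$ for the two minimax values. The maximum is outside the expectation, so $R_T$ is the pseudo-regret. For a fixed outcome sequence it equals the expected regret against the best arm in hindsight.

\section{Dueling bandits as a game on rankings}
Figure~\ref{fig} shows the smallest non-binary instance. The outcomes $(\hf,0)$ and $(1,0)$ give the same feedback under every action, but different gaps between the arms. Global observability therefore fails.

\begin{figure}[h]
\[
\def\arraystretch{1.2}
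\begin{array}{c|ccccccccc}
(m_1,m_2)&(0,0)&(0,\hf)&(0,1)&(\hf,0)&(\hf,\hf)&(\hf,1)&(1,0)&(1,\hf)&(1,1)\\\hline
\text{gain of }(1,1)&0&0&0&\hf&\hf&\hf&1&1&1\\
\text{gain of }(1,2)&0&\tfrac14&\hf&\tfrac14&\hf&\tfrac34&\hf&\tfrac34&1\\
\text{gain of }(2,2)&0&\hf&1&0&\hf&1&0&\hf&1\\\hline
\text{feedback of }(1,2)&0&-1&-1&1&0&-1&1&1&0
\end{array}
\]
\caption{Two arms and three levels. The actions $(1,1)$ and $(2,2)$ always return a tie.}\label{fig}
\end{figure}

Let $\Delta_K$ be the probability simplex, $u$ its center and $e_i$ its vertices. We write $\|\cdot\|$ for the Euclidean or operator norm and $\ind\cdot$ for the indicator function, and we set $\kappa=(K-1)/K$. Let $S_t$ be the skew-symmetric matrix with entries $\sgn(m_{t,i}-m_{t,j})$. Let $p_t\in\Delta_K$ be the law, given the learner's past, of an arm picked from $(I_t,J_t)$ by a fair coin. Define
\begin{equation}\label{eq:g}
g_t=S_tp_t-(p_t-u),\qquad\text{so that}\qquad\ip{p_t}{g_t}=-\|p_t-u\|^2 .
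\end{equation}

\begin{lemma}[Reduction to rankings]\label{lem:red}
Let $\boldsymbol V=[0,1]$. The expected regret against arm $i$ is at most $\frac\kappa2T+\frac12\E\sum_tg_{t,i}$. Conversely, fix an arm $i$, a number $\eta\in(0,1)$ and any rule for choosing strict rankings. The opponent can realize these rankings by outcomes for which the bound is attained up to $\eta T$.
\end{lemma}
\begin{proof}
Every outcome satisfies $m_i-m_j\le\frac12(\ind{i\ne j}+S_{ij})$. Averaging the right side over $j\sim p_t$ gives $\frac\kappa2+\frac12g_{t,i}$. For the converse, let $\pi_j\in\{1,\dots,K\}$ be the position of arm $j$ from the bottom of the ranking. The outcome $m_j=(1-\eta)\ind{\pi_j\ge\pi_i}+\eta\pi_j/K$ induces this ranking, and makes the inequality tight up to $\eta$ for all $j$.
\end{proof}

For a strict ranking, $(Su)_j=(2\pi_j-K-1)/K$. A sign matrix with ties is an average of sign matrices of strict rankings. Hence
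\begin{equation}\label{eq:borda}
\|Su\|^2\le\frac{K^2-1}{3K},\qquad\text{with equality for strict rankings.}
\end{equation}

\section{Basic tools for the learner and the opponent}
The learner's tool is the standard bound for follow-the-regularized-leader. We use the square-root regularizer of \citet{AB} and \citet{ZS}, with an added quadratic term.

\begin{lemma}[Regularized leader]\label{lem:ftrl}
Let $\lambda>0$, $\alpha_t\ge0$ and $F_t(p)=\frac{\alpha_t}2\|p-u\|^2-4\lambda\sum_j\sqrt{p_j}$. Given $\ell_t\in[0,\infty)^K$, let $p_t$ minimize $\ip p{\sum_{s<t}\ell_s}+F_t(p)$ over $\Delta_K$. Then, for every $i$,
\[
\sum_{t=1}^T\ip{p_t-e_i}{\ell_t}\le\frac{\alpha_T}2+4\lambda\sqrt K+\sum_{t=2}^T\frac{\alpha_{t-1}-\alpha_t}2\|p_t-u\|^2+\frac12\sum_{t=1}^T\sum_j\frac{\ell_{t,j}^2}{\alpha_t+\lambda p_{t,j}^{-3/2}} .
\]
\end{lemma}
\begin{proof}
The minimizers have positive coordinates. Put $F_{T+1}=F_T$. Let $Y_t$ be the minimum attained by $p_t$, and $\mathcal D_t$ the Bregman divergence of $F_t$. By optimality of $p_t$,
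\[
Y_{t+1}\ge Y_t+\mathcal D_t(p_{t+1},p_t)+\ip{p_{t+1}}{\ell_t}-(F_t-F_{t+1})(p_{t+1}).
\]
Consider $\ip{p_t-p_{t+1}}{\ell_t}-\mathcal D_t(p_{t+1},p_t)$ coordinate by coordinate. A coordinate that increases contributes at most $0$. A coordinate that decreases contributes at most $\frac12\ell_{t,j}^2/(\alpha_t+\lambda p_{t,j}^{-3/2})$, because the second derivative $\alpha_t+\lambda x^{-3/2}$ is decreasing in $x$. Now sum over $t$, using $Y_1=-4\lambda\sqrt K$ and $Y_{T+1}\le\sum_t\ell_{t,i}+\alpha_T/2$.
\end{proof}

The opponent's tool is the martingale of posteriors of \citet{AM}. Let $\mathcal F_t$ be a record of the rounds before $t$ which contains at least the duels and their results.

\begin{mydef}[Signaling opponent]\label{def:sig}
A signaling opponent secretly draws a uniform arm $i^*$. Let $q_t=u+z_t$ be the law of $i^*$ given $\mathcal F_t$. In round $t$, the opponent has $\mathcal F_t$-measurable vectors $w^1,\dots,w^K\in\mathbb R^K$ with $\sum_iq_{t,i}w^i=0$. Using fresh randomness, it draws a strict ranking such that
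\[
\E[(S_t)_{jk}\mid\mathcal F_t,\ i^*=i]=v^i_j-v^i_k,\qquad\text{where }v^i=w^i-z_t .
\]
\end{mydef}

Given $\mathcal F_t$, the next duel is independent of $i^*$ and of the ranking. Since $\sum_iq_{t,i}v^i=-z_t$, we get
\begin{equation}\label{eq:pay}
\E[g_{t,i^*}\mid\mathcal F_t]=\sum_iq_{t,i}v^i_i+\ip{p_t}{z_t}-\ip{q_t}{p_t-u}=\sum_iq_{t,i}w^i_i-\|z_t\|^2 .
\end{equation}
This does not depend on the learner's current move. The opponent profits from favoring $i^*$, and pays in every later round for the information it has leaked.

\begin{lemma}[Profit of signaling]\label{lem:sig}
Let $A,D,\bar\beta>0$. Suppose that for every $T$ and all $\beta_1,\dots,\beta_T\in(0,\bar\beta]$, some signaling opponent in a given class guarantees, against every learner,
\begin{equation}\label{eq:AD}
\sum_iq_{t,i}w^i_i\ge\beta_t\big(\kappa-A\|z_t\|^2\big),\qquad\E\|z_{t+1}-z_t\|^2\le D\beta_t^2 .
\end{equation}
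Then the minimax regret against this class, for $\boldsymbol V=[0,1]$, is at least
\begin{equation}\label{eq:lb}
\frac\kappa2T+\frac12\sum_{t=1}^T\beta_t\Big[\kappa-D\beta_t\sum_{s=t+1}^T(1+A\beta_s)\Big].
\end{equation}
In particular, it is at least $\frac\kappa2T+\frac{\kappa^2}{8D}\ln T-O(1)$ as $T\to\infty$.
\end{lemma}
\begin{proof}
The martingale $z_t$ starts at $0$, so $\E\|z_t\|^2\le D\sum_{s<t}\beta_s^2$. Insert this and \eqref{eq:AD} in \eqref{eq:pay}, sum over $t$ and exchange the two sums. The converse part of Lemma~\ref{lem:red}, applied with $i=i^*$ and $\eta\to0$, gives \eqref{eq:lb} on average over $i^*$, and hence for some value of $i^*$.

For the last claim, take $\beta_t=\min\{\bar\beta,\kappa/(2Dn)\}$ with $n=T-t+1$. For large $n$, the $t$-th summand in \eqref{eq:lb} is at least $\kappa^2/(4Dn)-O(n^{-2}\ln n)$.
\end{proof}

\section{Dueling bandits with finitely many gain levels}\label{sec:levels}
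Set $r_0=0$ and $r_k=L/2-k$ for $1\le k\le L-1$. With $\mu$ ranging over the probability vectors on $\{0,\dots,L-1\}$, define
\begin{equation}\label{eq:cL}
c_L=\max\big\{\ip r\mu:\ \|\mu\|^2\le\mu_0\big\},\qquad\rho_L=\frac{c_L}{L-1}.
\end{equation}

\begin{theorem}[Dueling bandits: $L$ levels]\label{thm:levels}
For all $K,L\ge2$ and $T\ge1$,
\[
\frac{K-1}K\,\rho_LT\ \le\ \Robl(\boldsymbol V_L)\ \le\ \Rad(\boldsymbol V_L)\ \le\ \rho_LT+26\sqrt{KT}.
\]
Moreover, $\rho_L=\frac12-\big(\frac{2\sqrt2}3+o(1)\big)L^{-1/2}$ as $L\to\infty$.
\end{theorem}
\begin{proof}
We work with the integer gains $x_j=(L-1)m_j$. The binary identity is replaced by
\begin{equation}\label{eq:cyc}
x_i-x_j=\frac L2\sgn(x_i-x_j)+r_{(x_j-x_i)\bmod L},
\end{equation}
which one checks for each of the three signs.

\emph{Upper bound.} The convex program \eqref{eq:cL} is strictly feasible at $\mu=(\frac34,\frac14,0,\dots,0)$. By Lagrange duality there is $b\ge0$ such that
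\begin{equation}\label{eq:dual}
\ip r\mu+b\,(\mu_0-\|\mu\|^2)\le c_L\quad\text{for every probability vector }\mu .
\end{equation}
Evaluating at the same point gives $b\le8c_L\le4L$. Score the result of a duel by $\phi(\pm1)=\pm L/2$ and $\phi(0)=-b$.

Fix an outcome, an arm $i$ and $p\in\Delta_K$. Let $f_j=\sum_kp_k\phi(\sgn(x_j-x_k))$, and let $\mu$ be the law of $(x_J-x_i)\bmod L$ for $J\sim p$. Arm $i$ ties with $J$ with probability $\mu_0$. Two independent draws from $p$ tie with probability $\|\mu\|^2$, so $\ip pf=-b\|\mu\|^2$. By \eqref{eq:cyc} and \eqref{eq:dual},
\begin{equation}\label{eq:score}
x_i-\ip px=f_i+b\mu_0+\ip r\mu\le c_L+f_i-\ip pf .
\end{equation}
The learner draws $I_t,J_t$ independently from the $p_t$ of Lemma~\ref{lem:ftrl}, with $\alpha_t=0$, $\lambda=3\sqrt T$ and
\[
\ell_{t,j}=\frac{L/2-\phi(\sigma_t)}{L-1}\cdot\frac{\ind{I_t=j}}{p_{t,j}} .
\]
The first factor lies in $[0,9]$. Given the past and $m_t$, the mean of $\ell_{t,j}$ is $(L/2-f_j)/(L-1)$ and its second moment is at most $81/p_{t,j}$. By \eqref{eq:score} and Lemma~\ref{lem:ftrl}, the regret is at most $\rho_LT+4\lambda\sqrt K+81T\sqrt K/(2\lambda)\le\rho_LT+26\sqrt{KT}$.

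\emph{Lower bound.} Since $\rho_2=0$, assume $L\ge3$. A maximizer $\mu$ in \eqref{eq:cL} satisfies $\|\mu\|^2=\mu_0$. Otherwise it would maximize $\ip r\cdot$ over the whole simplex, whose only maximizer $\mu_1=1$ is infeasible.

The opponent draws a uniform arm $i^*$ once. In each round, a fair coin sets $x_{i^*}\in\{0,L-1\}$, and every other arm gets $x_j=(x_{i^*}+k_j)\bmod L$ with independent $k_j\sim\mu$. Any two distinct arms tie with probability $\mu_0=\|\mu\|^2$. They are also equally likely to win: this follows from the coin if one of them is $i^*$, and from exchangeability otherwise. The feedback is thus independent of $i^*$, and each selected arm differs from $i^*$ with probability $\kappa$. Finally, \eqref{eq:cyc} gives $\E[x_{i^*}-x_j]=c_L$ for $j\ne i^*$.

\emph{Large $L$.} Write $\mu=(1-s,sw)$, where $w$ is a probability vector on $\{1,\dots,L-1\}$. The constraint reads $s\le1/(1+\|w\|^2)$, so
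\[
\frac L2-c_L=\min_w\frac{H(w)}{1+\|w\|^2},\qquad H(w)=\frac L2\|w\|^2+\sum_kkw_k .
\]
The minimizer of $H$ is $w_k=(\nu-k)_+/L$ with $\nu\sim\sqrt{2L}$, and $\min H\sim\nu^3/(3L)\sim\frac23\sqrt{2L}$. A minimizer of the ratio has $H(w)\le2\min H$, hence $\|w\|^2\to0$. So $L/2-c_L\sim\frac23\sqrt{2L}$.
\end{proof}

\begin{corollary}[Three points for a win]\label{cor}
For every $K\ge2$ and both kinds of opponent, the minimax regret is $T/8+O(\sqrt{KT})$ with three levels and $T/6+O(\sqrt{KT})$ with four. These rates are attained by scoring a win, a tie and a loss as $(3,1,0)$ and $(4,1,0)$ respectively.
\end{corollary}
\begin{proof}
For $L\in\{3,4\}$ we have $r_k\le0$ for $k\ge2$. With $b=r_1=L/2-1$, the left side of \eqref{eq:dual} is at most $r_1(\mu_1-\mu_1^2+\mu_0-\mu_0^2)\le r_1/2$. The feasible point $\mu_0=\mu_1=\frac12$ has value $r_1/2$. So $\rho_L=\frac{L-2}{4(L-1)}$, and $\phi+L/2$ takes the values $(L,1,0)$.

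For the lower bound, split the arms into two non-empty groups and secretly call one of them good, at random. In each round, the gains of the good and bad arms are $(1,0)$ or $(0,\frac1{L-1})$, with equal probability. The feedback is independent of which group is good. Each selected arm is therefore bad with probability $\frac12$, and then loses $\frac12(1-\frac1{L-1})=2\rho_L$ on average.
\end{proof}

Counting a tie as half a win can double the rate. Take two arms, with independent outcomes equal to $(1,0)$ with probability $\frac12-\eta$ and to $(0,\frac12)$ otherwise. A learner who ensures $\max_i\E\sum_t(S_tp_t)_i=o(T)$ selects the first arm $o(T)$ times in expectation. Her regret is $(\frac14-\frac32\eta-o(1))T$.

\section{Dueling bandits with real-valued gains}
In this section $\boldsymbol V=[0,1]$, and we drop it from the notation. We begin with the adaptive opponent used in both theorems. It stops signaling about an arm once the posterior of that arm has moved. This prevents the learner from finding $i^*$ by testing the arms one at a time.

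\begin{lemma}[An adaptive opponent]\label{lem:ad}
For $0<\eps\le\frac14$, the hypothesis of Lemma~\ref{lem:sig} holds for adaptive opponents with $\bar\beta=\eps/5$, $A=4K/\eps^2$ and $D=2(1+5\eps)/K^2$.
\end{lemma}
\begin{proof}
Let $\mathcal F_t$ contain only the duels and their results, and drop the index $t$. Call arm $i$ \emph{active} if $|z_i|\le\eps/K$. Let $q'$ be $q$ with its inactive coordinates set to zero, and let $Q=\sum_iq'_i$. Take
\[
w^i=\beta\,\ind{i\text{ is active}}\,(Qe_i-q'),
\]
so that $\sum_iq_iw^i=0$. We show by induction that $\|z\|_\infty\le2\eps/K$ in every round.

Under this bound, $\|v^i\|_1\le2\eps+2\beta\le1$. The opponent picks arm $j$ with probability $|v^{i^*}_j|$, and no arm with the remaining probability. It ranks the picked arm first if $v^{i^*}_j>0$ and last otherwise, and orders the other arms uniformly. This meets Definition~\ref{def:sig}.

A self-duel leaves $q$ unchanged. For a duel $(j,k)$ with $j\ne k$, put $d=z_k-z_j$ and $y_i=(w^i_j-w^i_k)/\beta$. The result $\sigma=\pm1$ has probability $(1+\sigma d)/2$, and by Bayes' rule it changes $q_i$ by
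\[
\frac{\sigma\beta q_iy_i}{1+\sigma d}.
\]
This vanishes for inactive arms. For active arms we use $q_i\le\frac5{4K}$, $|y_i|\le2$ and $|d|\le2\eps\le\frac12$. The change is then at most $5\beta/K\le\eps/K$ in absolute value, which completes the induction.

The expected squared change of $q$ is $\frac{\beta^2}{1-d^2}\sum_iq_i^2y_i^2$. There are three cases.
\begin{itemize}
\item Both $j$ and $k$ are active. Then
\[
\sum_iq_i^2y_i^2=Q^2(q_j^2+q_k^2)-2Qd^2(q_j+q_k)+d^2\|q'\|^2\le\frac{2(1+\eps)^2+4\eps^2}{K^2}.
\]
\item Only one is active, say $j$. Then $y_j=Q-q_j$, and $y_i=-q_j$ for the other active arms. The sum is at most $2q_j^2\le2(1+\eps)^2/K^2$.
\item Neither is active. The sum is zero.
\end{itemize}
The value of $D$ follows, because $(1+\eps)^2+2\eps^2\le(1+5\eps)(1-4\eps^2)$ for $\eps\le\frac14$.

At most $K^2\|z\|^2/\eps^2$ arms are inactive, and each has $q_i\le\frac3{2K}$. Thus $2(1-Q)\le3K\|z\|^2/\eps^2$. As $\|q\|^2=1/K+\|z\|^2$, we conclude that
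\[
\sum_iq_iw^i_i=\beta\big(Q^2-\|q'\|^2\big)\ge\beta\big(1-2(1-Q)-\|q\|^2\big)\ge\beta\big(\kappa-A\|z\|^2\big).\qedhere
\]
\end{proof}

\begin{theorem}[Dueling bandits: transition at $T=K^3$]\label{thm:uniform}
For all $K\ge2$ and $T\ge1$, up to universal constant factors,
\[
\Rad-\frac{K-1}{2K}\,T\ \asymp\ \begin{cases}T&\text{if }T\le K,\\ \sqrt{KT}&\text{if }K\le T\le K^3,\\ K^2\big(1+\ln(T/K^3)\big)&\text{if }T\ge K^3.\end{cases}
\]
\end{theorem}
\begin{proof}
The right side has the order of $\sum_{n\le T}\omega_n$, where $\omega_n=\min\{1,\sqrt{K/n},K^2/n\}$.

\emph{Lower bound.} Use Lemma~\ref{lem:ad} with $\eps=\frac14$, so that $A=64K$ and $D=4.5/K^2$. Take $\beta_t=\omega_n/100$ with $n=T-t+1$. Since $\sum_{k<n}\omega_k\le2\sqrt{Kn}$,
\[
D\beta_t\sum_{s>t}(1+A\beta_s)\le\frac{4.5}{K^2}\Big(\frac{K^2}{100}+\frac{128K^2}{10^4}\Big)<\frac14 .
\]
As $\kappa\ge\frac12$, the bound \eqref{eq:lb} gives $\Rad-\frac\kappa2T\ge\frac1{800}\sum_{n\le T}\omega_n$.

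\emph{Upper bound.} For $T\le K$, use $\Rad\le T$. Otherwise let $T_0=\min\{T,K^3\}$. The learner draws $I_t,J_t$ independently from the $p_t$ of Lemma~\ref{lem:ftrl}, with
\[
\alpha_t=T-t+1,\qquad\lambda=216\sqrt{T_0},\qquad\ell_{t,j}=(1-\sigma_t)\frac{\ind{I_t=j}}{p_{t,j}}+p_{t,j}.
\]
The regularization weakens with time, and the negative term in \eqref{eq:g} pays for this. Given the past and $m_t$, the mean of $\ell_{t,j}$ is $1+1/K-g_{t,j}$ and its second moment is at most $9/p_{t,j}$. So the mean of $\ip{p_t-e_i}{\ell_t}$ is $g_{t,i}+\|p_t-u\|^2$, and Lemma~\ref{lem:ftrl} yields
\[
\E\sum_tg_{t,i}\le\frac12+4\lambda\sqrt K+\frac12\,\E\sum_t\sum_j\Big[\frac9{\alpha_tp_{t,j}+\lambda p_{t,j}^{-1/2}}-\Big(p_{t,j}-\frac1K\Big)^2\Big].
\]
In each of the last $T_0$ rounds, the sum over $j$ is at most $9\sqrt K/\lambda$. In any earlier round we have $\alpha_t>K^3$ and $\lambda=216K^{3/2}$. By the weighted AM--GM inequality, the denominator is then at least $\alpha_t^{1/3}\lambda^{2/3}\ge36K^2$. The bracket is therefore non-positive if $p_{t,j}\le\frac1{2K}$. Otherwise it is at most $18K/\alpha_t$. The total is $O(\sqrt{KT_0}+K^2\ln(T/T_0))$, and Lemma~\ref{lem:red} concludes.
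\end{proof}

We now compute the coefficient of the logarithm.

\begin{theorem}[Dueling bandits: exact second term]\label{thm:sharp}
For fixed $K\ge2$, as $T\to\infty$,
\begin{align*}
\Rad&=\frac{K-1}{2K}\,T+\Big(\frac{(K-1)^2}{16}+o(1)\Big)\ln T,\\
\Robl&=\frac{K-1}{2K}\,T+\Big(\frac{K^2-1}{24K}+o(1)\Big)\ln T .
\end{align*}
The second formula remains true if the learner sees the whole matrix $S_t$ after each round.
\end{theorem}
\begin{proof}
\emph{Step 1: adaptive lower bound.} Lemmas~\ref{lem:sig} and~\ref{lem:ad} give the coefficient $\frac{\kappa^2}{8D}=\frac{(K-1)^2}{16(1+5\eps)}$. Let $\eps\to0$.

\medskip\noindent\emph{Step 2: oblivious lower bound.} Let $\mathcal F_t$ also contain the past rankings. For a uniformly random strict ranking, $\E[S_{jk}S_{jl}]=\frac13$ when $j,k,l$ are distinct, and signs on disjoint pairs are independent. Hence $\E[S_{jk}\,Su]=\frac{K+1}{3K}(e_j-e_k)$. Put $h=\frac{3K}{K+1}Su$, which has mean zero. By \eqref{eq:borda}, $\|h\|^2=3K(K-1)/(K+1)$. For small $v$, the function $1+\ip vh$ is thus a density with respect to the uniform law on rankings. Under this density, $\E S_{jk}=v_j-v_k$.

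Fix $0<\eps\le1/(6\|h\|)$ and let $\bar\beta=\eps$. The opponent plays as follows.
\begin{itemize}
\item If $\|z_t\|\le\eps$, it takes $w^i=\beta_t(e_i-q_t)$, so that $\|v^i\|\le3\eps$, and uses the density $1+\ip{v^{i^*}}h$. Then $\sum_iq_{t,i}w^i_i=\beta_t(\kappa-\|z_t\|^2)$, and Bayes' rule gives
\[
q_{t+1,i}-q_{t,i}=\beta_t\,q_{t,i}\,\frac{h_i-\ip{q_t}h}{1-\ip{z_t}h}.
\]
At $z_t=0$ this equals $\beta_th_i/K$.
\item If $\|z_t\|>\eps$, it takes $w^i=0$. It ranks last an arm drawn from $q_t$ and orders the others uniformly. This gives $\E S_{jk}=z_{t,k}-z_{t,j}$, as required, and leaves $q_t$ unchanged.
\end{itemize}
The posterior depends only on the past rankings, so this opponent is oblivious. It satisfies \eqref{eq:AD} with $A=\eps^{-2}$ and, by continuity in $z_t$, with a constant $D$ that tends to $\|h\|^2/K^2$ as $\eps\to0$. The coefficient in Lemma~\ref{lem:sig} tends to $\frac{\kappa^2K^2}{8\|h\|^2}=\frac{K^2-1}{24K}$. The argument allows the learner to see the past rankings.

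\medskip\noindent\emph{Step 3: the learner.} One learner gives both upper bounds. Fix $\eps\in(0,\frac12)$. From now on, $C$ denotes positive constants that depend only on $K$ and $\eps$. Let $n_t=T-t+2$, $a_t=(1-\eps)n_t$ and
\[
\Phi_t(G)=\max_{q\in\Delta_K}\big\{\ip qG-a_t\|q-u\|^2\big\}.
\]
Let $\Psi_t\ge\Phi_t$ be the same maximum over the hyperplane $\sum_jq_j=1$, and let $\Pi$ be the orthogonal projection onto the zero-sum vectors. Then $\Psi_t(G)=\ip uG+\|\Pi G\|^2/(4a_t)$, with maximizer $u+\Pi G/(2a_t)$.

If $q=u+z$ attains $\Phi_t(G)$, the objective at any feasible point $q+d$ is at most $\Phi_t(G)-a_t\|d\|^2$. Add $\ip{q+d}g+(1-\eps)\|z+d\|^2$ and maximize over $d$. This gives, for every vector $g$,
\begin{equation}\label{eq:step}
\Phi_{t+1}(G+g)\le\Phi_t(G)+\ip qg+(1-\eps)\|z\|^2+\frac{\|g+2(1-\eps)z\|^2}{4a_{t+1}}.
\end{equation}
The same inequality holds for $\Psi$, with its own maximizer.

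The learner keeps $\hat G_t=\sum_{s<t}\hat g_s$. In the rest of the proof, $q_t=u+z_t$ denotes the maximizer in $\Phi_t(\hat G_t)$. Call round $t$ \emph{central} if $\|z_t\|\le\frac1{2K}$. With $\delta=\eps/(16K^2)$, set
\[
(\theta_t,\ p_t)=\begin{cases}(1-K\|z_t\|,\ q_t)&\text{in central rounds},\\ (\delta,\ \delta u+(1-\delta)q_t)&\text{otherwise.}\end{cases}
\]
In both cases $p_{t,j}\ge\theta_t/K$. With probability $\theta_t$ the learner plays a uniform ordered pair of distinct arms, and with probability $p_{t,j}-\theta_t/K$ she plays $(j,j)$. This agrees with the meaning of $p_t$ in \eqref{eq:g}. Her estimate is
\[
\hat g_t=\frac{K(K-1)}{2\theta_t}\,\sigma_t\,\big(e_{I_t}e_{J_t}^\intercal-e_{J_t}e_{I_t}^\intercal\big)\,p_t-(p_t-u).
\]
Its norm is at most $C$, and its mean given the past and $m_t$ is $g_t$.

\medskip\noindent\emph{Step 4: adaptive upper bound.} In a central round, $\ip{q_t}{g_t}=-\|z_t\|^2$, and $\hat g_t$ is within $C\|z_t\|$ of $\frac{K-1}2\sigma_t(e_{I_t}-e_{J_t})$. In any other round, $\|z_t\|>\frac1{2K}$ and $\ip{q_t}{g_t}\le-\|z_t\|^2+2\delta$. So in all rounds
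\[
\ip{q_t}{g_t}\le-\Big(1-\frac\eps2\Big)\|z_t\|^2,\qquad\|\hat g_t+2(1-\eps)z_t\|^2\le\frac{(K-1)^2}2+C\|z_t\| .
\]
Insert these in \eqref{eq:step} and maximize $C\|z_t\|/n_t-\frac\eps2\|z_t\|^2$ over $\|z_t\|$. We get
\begin{equation}\label{eq:drift}
\E\,\Phi_{t+1}(\hat G_{t+1})-\E\,\Phi_t(\hat G_t)\le\frac{(K-1)^2}{8a_{t+1}}+\frac C{n_t^2}.
\end{equation}
Moreover, $\Phi_1(0)=0$, and taking $q=e_i$ in $\Phi_{T+1}$ shows that
\begin{equation}\label{eq:end}
\E\sum_tg_{t,i}\le\E\,\Phi_{T+1}(\hat G_{T+1})+1 .
\end{equation}
By Lemma~\ref{lem:red}, $\Rad\le\frac\kappa2T+\frac{(K-1)^2}{16(1-\eps)}\ln T+C$. Letting $\eps\to0$ proves the first formula.

\medskip\noindent\emph{Step 5: removing the sampling noise.} Now fix the sequence $S_1,\dots,S_T$. In central rounds the learner's mean update is affine, so the sampling noise has no effect on the mean trajectory. We make this precise. The vectors $\xi_t=\hat g_t-g_t$ are bounded martingale differences. Starting from $G_1=\tilde G_1=0$, define
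\begin{align*}
G_{t+1}&=G_t+S_t(u+x_t)-x_t,&x_t&=\Pi G_t/(2a_t),\\
\tilde G_{t+1}&=\tilde G_t+S_t(u+\tilde x_t)-\tilde x_t+\xi_t,&\tilde x_t&=\Pi\tilde G_t/(2a_t).
\end{align*}
The first sequence is deterministic, and $\E\tilde G_t=G_t$. The difference $\zeta_t=\Pi(\tilde G_t-G_t)$ obeys
\[
\zeta_{t+1}=U_t\zeta_t+\Pi\xi_t,\qquad U_t=\mathrm{Id}+\frac{\Pi S_t-\mathrm{Id}}{2a_t}.
\]
The deterministic map $U_t$ acts on the zero-sum vectors, where $\Pi S_t$ is skew-symmetric. Hence $\|U_t\|^2\le(1-\frac1{2a_t})^2+\frac{K^2}{4a_t^2}\le\exp(-1/a_t+C/a_t^2)$, and
\begin{equation}\label{eq:prod}
\|U_{t-1}\cdots U_s\|^2\le C\,(n_t/n_s)^{1/(1-\eps)}\qquad(s\le t).
\end{equation}
The exponent exceeds $1$, so these bounds sum over $s\le t$ to at most $Cn_t$. Put $\varrho=\frac1{4K}$. Orthogonality of martingale differences, and the Azuma--Hoeffding inequality in each coordinate, give
\begin{equation}\label{eq:conc}
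\E\|\zeta_t\|^2\le Cn_t,\qquad\mathbb P\big(\|\tilde x_t-x_t\|>\varrho\big)\le Ce^{-n_t/C}.
\end{equation}

Let $t_0$ be the first $t\le T$ with $\|x_t\|>\varrho$, or $T+1$ if there is none. This time is deterministic. Let $\tau$ be the first $t<t_0$ with $\|\tilde x_t\|>2\varrho$, or $t_0$ if there is none. For $t<\tau$, the point $u+\tilde x_t$ lies in $\Delta_K$. By induction these rounds are central with $z_t=\tilde x_t$, and $\hat G_t=\tilde G_t$ for all $t\le\tau$.

For $t<t_0$, the event $\{\tau=t\}$ has probability at most $Ce^{-n_t/C}$ by \eqref{eq:conc}. On this event $\|\Pi\tilde G_t\|\le Cn_t$, since round $t-1$ was central. We have $\Pi\tilde G_{s+1}=U_s\Pi\tilde G_s+\Pi(S_su+\xi_s)$, so \eqref{eq:prod} gives $\|\Pi\tilde G_s\|\le Cn_t$ for all $s\ge t$. Each later increment of $\tilde G$ or $\hat G$ then has norm at most $Cn_t$, and $\|\hat G_{t_0}-\tilde G_{t_0}\|\le Cn_t^2$. Summing over $t$ gives $\E\|\hat G_{t_0}-\tilde G_{t_0}\|\le C$. Since $\Phi_{t_0}$ is $1$-Lipschitz and $\Psi_{t_0}$ is quadratic,
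\begin{equation}\label{eq:denoise}
\E\,\Phi_{t_0}(\hat G_{t_0})\le\E\,\Psi_{t_0}(\tilde G_{t_0})+C=\Psi_{t_0}(G_{t_0})+\frac{\E\|\zeta_{t_0}\|^2}{4a_{t_0}}+C\le\Psi_{t_0}(G_{t_0})+C .
\end{equation}

\medskip\noindent\emph{Step 6: oblivious upper bound.} For $t<t_0$, apply \eqref{eq:step} to $\Psi$ with $g=S_t(u+x_t)-x_t$. Here $\ip{u+x_t}g=-\|x_t\|^2$. By \eqref{eq:borda}, the last numerator in \eqref{eq:step} is at most $\frac{K^2-1}{3K}+C\|x_t\|$. Therefore
\[
\Psi_{t+1}(G_{t+1})-\Psi_t(G_t)\le\frac{K^2-1}{12K\,a_{t+1}}-\frac\eps2\|x_t\|^2+\frac C{n_t^2}.
\]
We use this before $t_0$, then \eqref{eq:denoise}, and then \eqref{eq:drift} from $t_0$ on. The result is
\[
\E\,\Phi_{T+1}(\hat G_{T+1})\le\frac{K^2-1}{12K(1-\eps)}\ln T+C+\Big[C\ln n_{t_0}-\frac\eps2\sum_{t<t_0}\|x_t\|^2\Big].
\]
It remains to bound the bracket. If $t_0=T+1$, it is non-positive. Otherwise $\|\Pi G_{t_0}\|>2\varrho a_{t_0}$. Before $t_0$, the increments of $G_t$ have norm at most some $C_0\ge1$ depending only on $K$. Let $k=\lfloor\varrho a_{t_0}/C_0\rfloor$. Since $G_1=0$, we have $t_0-k\ge1$. For $t_0-k\le t<t_0$, we have $\|\Pi G_t\|\ge\varrho a_{t_0}$ and $a_t\le2a_{t_0}$, so $\|x_t\|\ge\varrho/4$. The sum in the bracket is thus at least $n_{t_0}/C-1$, and the bracket is at most $C$.

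By \eqref{eq:end} and Lemma~\ref{lem:red}, $\Robl\le\frac\kappa2T+\frac{K^2-1}{24K(1-\eps)}\ln T+C$. Let $\eps\to0$.
\end{proof}

\section{Earlier results and their bearing on dueling bandits}\label{sec:earlier}
{\sc Rex3} \citep{GUC} has regret $O(\sqrt{KT\ln K})$ when the feedback is the difference of the two gains. This covers win/tie/loss feedback when the gains are binary. Running a bandit algorithm against itself, as we do in Theorems~\ref{thm:levels} and~\ref{thm:uniform}, is an idea of that work and of {\sc Sparring} \citep{AKJ}. \citet{Dudik} use sparring to compete with a benchmark defined by the comparisons themselves. \citet{Rustichini} handles hopeless games by weakening the benchmark to what the signals can identify. We keep the original benchmark.

\citet[Theorem~5.1]{Liu} also keep it. They prove an $\Omega(T)$ lower bound for low-temperature Plackett--Luce rankings of the instantaneous utilities, and obtain sublinear regret when the utilities vary slowly. They do not determine the linear rate.

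The linear rate is an online counterpart of additive distortion in voting. \citet{KK} study this quantity for unit-sum utilities, and \citet{Nunley} finds its optimal value in that model. Lemma~\ref{lem:red} is the analogue, for gains in $[0,1]$, of their reduction to one worst-case utility vector per rival. These are one-shot problems with strict ballots, so they have neither a second-order term nor a tie signal.

After Lemma~\ref{lem:red}, the two-armed game is the classical example of \citet{AM} whose non-revealing value is $q(1-q)$. \citet{Zamir} showed that its error term per round has order $(\ln T)/T$. We claim no novelty for the logarithm at $K=2$, where a duel reveals the whole ranking and our two coefficients both equal $1/16$. To our knowledge, the coefficients for $K\ge3$, their separation, the transition at $K^3$ and the rates $\rho_L$ are new. Table~\ref{tab} collects the results.

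\begin{table}[h]
\centering\small
\caption{Summary of regret bounds}\label{tab}
\def\arraystretch{1.35}
\begin{tabular}{llll}
\bf Source&\bf Gains&\bf Opponent&\bf Regret\\\hline
\citet{GU}&binary&adversarial&$\tilde\Theta(\sqrt T)$\\
\citet{GUC}&binary&oblivious&$O(\sqrt{KT\ln K})$\\
\citet{Liu}&real, noisy rankings&adversarial&$\Omega(T)$\\\hline
Corollary~\ref{cor}&$3$ or $4$ levels&both&$T/8$ or $T/6$, plus $O(\sqrt{KT})$\\
Theorem~\ref{thm:levels}&$L$ levels&both&between $\frac{K-1}K\rho_LT$ and $\rho_LT+26\sqrt{KT}$\\
Theorem~\ref{thm:sharp}&$[0,1]$&oblivious&$\frac{K-1}{2K}T+\big(\frac{K^2-1}{24K}+o(1)\big)\ln T$\\
Theorem~\ref{thm:sharp}&$[0,1]$&adaptive&$\frac{K-1}{2K}T+\big(\frac{(K-1)^2}{16}+o(1)\big)\ln T$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined the first two terms of the minimax regret of utility-based dueling bandits with real-valued gains, and the optimal scoring of ties with few gain levels. Although these games are hopeless in the PM hierarchy, they still separate good learners from poor ones, and oblivious opponents from adaptive ones. Some questions remain open. We do not know the oblivious analogue of Theorem~\ref{thm:uniform}, uniformly in $K$. For finitely many levels we do not know the order of the second term, and for $L\ge5$ and fixed $K$ we know the linear rate only within a factor $1-1/K$.

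\appendix
\begin{table}[h]
\centering
\caption{Notation table}
\begin{tabular}{cl}
\bf Notation&\bf Description\\\hline
$K,\ L,\ T$&numbers of arms, gain levels and rounds\\
$\kappa,\ u$&$(K-1)/K$ and the uniform law on the arms\\
$m_t,\ S_t,\ \sigma_t$&outcome, its sign matrix, and the result of the duel\\
$p_t$&law of an arm picked at random from the duel\\
$g_t$&$S_tp_t-(p_t-u)$\\
$q_t=u+z_t$&posterior of $i^*$ (lower bounds), maximizer in $\Phi_t$ (upper bounds)\\
$\rho_L$&regret per round with $L$ levels and many arms, defined in \eqref{eq:cL}\\
$\Robl,\ \Rad$&minimax regret against oblivious and adaptive opponents\\\hline
\end{tabular}
\end{table}

\end{document}
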